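\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Local Convergence of Policy Iteration for Mean-Variance Markov
Decision Processes:\\ A Proof without Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns policy iteration for a finite ergodic Markov
decision process (MDP) whose objective is the long-run mean of the
reward minus $\beta$ times its long-run variance. The main theorem of
Xia (2020) asserts that the iteration converges to a local optimum in
the mixed and in the randomized policy space. Read literally, the
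assertion can fail when actions are tied. We give a short proof of its
correct form. The performance difference of two policies is written as
a single steady state average, and local optimality follows from the
sign of each term. With one additional step for ties, the theorem holds
under its original hypotheses for every $\beta>0$. For the unaltered
algorithm, the same proof determines exactly when the conclusion holds,
and shows that it holds from every initial policy for all but finitely
many $\beta$. Two small examples illustrate the role of ties.
\end{abstract}

\section{Introduction}\label{sec:intro}
The long-run average reward of a Markov decision process (MDP) says
nothing about how much the rewards fluctuate. A classical remedy is to
subtract a multiple of their steady state variance. The penalty at each
stage then involves the mean reward of the whole policy, so the usual
convergence theory of policy iteration \citep{Howard60,Puterman94} no
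longer applies.

One line of research treats this problem as a mathematical program in
the state-action frequencies \citep{Filar89}, which can be solved by
parametric linear programming \citep{Huang94}. A second line freezes the
mean inside the variance, improves the policy for the resulting ordinary
MDP, and then updates the mean. This was done for variance minimization
by \citet{Xia16} and for the combined metric by \citet{Xia20}, using the
sensitivity-based theory of \citet{Cao07}. Related methods are given by
\citet{Bisi20}, \citet{Zhang21} and \citet{Ma23}. \citet{XiaMa23}
connect the two lines. They use two advantage functions to compute the
interval of frozen means on which a policy remains optimal, and they
develop a global algorithm.

The main result of \citet[Theorem~4]{Xia20} states that policy iteration
converges to a local optimum, both among mixed policies and among
randomized policies. The argument uses three difference formulas, two
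derivative formulas and two first order expansions. It shows that the
directional derivatives at the final policy are nonpositive, which is
not enough when one of them is zero. In fact, \emph{the theorem is false
with the tie-breaking rule as printed}, even for an MDP with one state
(Section~\ref{sec:counter}).

This obstruction is known. In the work closest to ours, \citet{HuXia25}
identify it for team stochastic games and remove it by searching through
the deterministic policies composed of tied actions. With a single
agent, their result is a correct form of the theorem. Their development
consists of a difference formula (Lemma~1), a derivative formula
(Lemma~2), convergence to a first order stationary point (Theorem~2), a
characterization of local optimality by invariance of the mean,
uniformly over the directions of zero derivative (Proposition~1), and a
passage from deterministic to randomized directions through the
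advantage function of the reward (Lemma~3).\footnote{Our comparison is
with the development in their main text. We have not examined their
appendices. Their multi-agent setting is more general than ours.}

In this paper, we obtain the theorem from the difference formula alone.
That formula is an average plus the square of the change in the mean.
The change in the mean is itself an average with the same weights, so
the square can be absorbed into the first average. Near the final policy
every term of the resulting sum is nonpositive, and this proves local
optimality in all directions at once. We need no derivative, no
classification of directions, and no continuity or uniform lower bound
for the stationary distribution.

The contribution is this proof. It gives the full conclusion of
\citet{Xia20} under the original hypotheses once one step for ties is
added, and it covers every run of the unaltered algorithm for which that
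conclusion is true. It also gives an explicit neighborhood of optimality
and shows that only finitely many weights $\beta$ can cause a failure.
We claim no novelty for the difference formula, which we derive afresh,
or for the criterion that tied actions must leave the mean unchanged,
which is due in substance to \citet{HuXia25}. Our sign test is akin to
the ranging test of \citet{XiaMa23}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:sens}
derives the difference formula and characterizes the local optima.
Section~\ref{sec:algo} proves the convergence theorem.
Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:concl}
concludes.

\section{Problem Formulation}\label{sec:model}
Let $\mathcal S=\{1,\dots,S\}$ and $\mathcal A$ be finite sets of states
and actions. Action $a$ at state $i$ earns $r(i,a)$ and leads to state
$j$ with probability $p^a(i,j)$. A \emph{randomized policy}
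$\theta\in\Theta$ selects $a$ at $i$ with probability $\theta_{i,a}$,
and has the transition matrix
$P^\theta(i,j)=\sum_a\theta_{i,a}p^a(i,j)$. The set of deterministic
policies $d:\mathcal S\to\mathcal A$ is $\mathcal D$. We regard it as a
subset of $\Theta$, with $d_{i,a}=1$ if $a=d(i)$ and $d_{i,a}=0$
otherwise. For $d,d'\in\mathcal D$ and $0\le\delta\le1$, the
\emph{mixed policy} is $d^{\delta,d'}:=(1-\delta)d+\delta d'\in\Theta$.
We write $\|\cdot\|$ for the Euclidean norm on
$\mathbb R^{\mathcal S\times\mathcal A}$.

The only hypothesis is the following part of the ergodicity assumption
of \citet{Xia20}.

\begin{assumption}\label{ass}
The matrix $P^d$ is irreducible for every $d\in\mathcal D$.
\end{assumption}

Every $P^\theta$ is then irreducible: if $d$ is chosen with
$\theta_{i,d(i)}>0$ for all $i$, each positive entry of $P^d$ is
positive in $P^\theta$. We use the textbook fact that, for a finite
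irreducible stochastic matrix $P$, the solutions of $\pi P=\pi$ are the
multiples of one strictly positive probability vector, which gives the
long-run state frequencies \citep[Appendix~A]{Puterman94}. Let
$\pi^\theta$ be this vector for $P^\theta$. The long-run average of a
function $u:\mathcal S\times\mathcal A\to\mathbb R$ is
\[
\av{u}{\theta}:=\sum_{i,a}\pi^\theta(i)\,\theta_{i,a}\,u(i,a).
\]
For a weight $\beta>0$, the mean, the variance and the combined metric
to be maximized are
\[
J_\mu^\theta:=\av{r}{\theta},\qquad
J_\sigma^\theta:=\av{(r-J_\mu^\theta)^2}{\theta},\qquad
J_{\mu,\sigma}^\theta:=J_\mu^\theta-\beta J_\sigma^\theta .
\]
The two notions of local optimality are those of \citet{Xia20}.

\begin{definition}
A policy $d\in\mathcal D$ is a \emph{local optimum in the mixed policy
space} if, for some $\Delta\in(0,1)$, we have
$J_{\mu,\sigma}^{d^{\delta,d'}}\le J_{\mu,\sigma}^d$ whenever
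$d'\in\mathcal D$ and $0<\delta<\Delta$. It is a \emph{local optimum in
the randomized policy space} if, for some $\Delta>0$, we have
$J_{\mu,\sigma}^\theta\le J_{\mu,\sigma}^d$ whenever $\theta\in\Theta$
and $\|\theta-d\|<\Delta$.
\end{definition}

\section{Sensitivity-Based Analysis}\label{sec:sens}
Throughout this section, a current policy $d\in\mathcal D$ is fixed.

\subsection{Performance Difference as a Single Average}
The left kernel of $I-P^d$ is spanned by $\pi^d$. Hence its range is
$\{w:\pi^dw=0\}$, and its right kernel consists of the constant vectors.
For every $u:\mathcal S\times\mathcal A\to\mathbb R$, the Poisson
equation
\[
g_u(i)-\sum_jp^{d(i)}(i,j)g_u(j)=u(i,d(i))-\av{u}{d},
\qquad i\in\mathcal S,
\]
therefore has a solution $g_u$, the \emph{performance potential}, which
is unique up to an additive constant. The \emph{advantage function}
\begin{equation}\label{eq:adv}
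\hat u(i,a):=u(i,a)-\av{u}{d}+\sum_jp^a(i,j)g_u(j)-g_u(i)
\end{equation}
does not depend on that constant and is linear in $u$. It satisfies
\begin{equation}\label{eq:two}
\hat u(i,d(i))=0\quad(i\in\mathcal S),\qquad
\av{\hat u}{\theta}=\av{u}{\theta}-\av{u}{d}\quad(\theta\in\Theta).
\end{equation}
The first identity is the Poisson equation. The second holds because the
last two terms of \eqref{eq:adv} average to
$\pi^\theta P^\theta g_u-\pi^\theta g_u=0$.

We apply \eqref{eq:two} to the reward $r$ and to
\[
f:=r-\beta(r-J_\mu^d)^2 .
\]
Put $t:=J_\mu^\theta-J_\mu^d$, so that $\av{\hat r}{\theta}=t$. Since
$\av{(r-J_\mu^d)^2}{\theta}=J_\sigma^\theta+t^2$, we also have
$\av{\hat f}{\theta}=J_{\mu,\sigma}^\theta-\beta t^2-J_{\mu,\sigma}^d$.
Writing $t^2=\av{t\hat r}{\theta}$ gives the following lemma.

\begin{lemma}\label{lem}
For every $\theta\in\Theta$, with
$t=J_\mu^\theta-J_\mu^d=\av{\hat r}{\theta}$,
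\begin{equation}\label{eq:diff}
J_{\mu,\sigma}^\theta-J_{\mu,\sigma}^d
=\av{\hat f}{\theta}+\beta t^2
=\av{\hat f+\beta t\,\hat r}{\theta}.
\end{equation}
\end{lemma}

The middle expression is the difference formula of \citet{Xia20}. We use
it to prove that a policy can be improved, and we use the last
expression to prove that it cannot.

\subsection{Necessary and Sufficient Condition for Local Optimality}
Call a pair $(i,a)$ \emph{improving} for $d$ if
\[
\hat f(i,a)>0,\qquad\text{or}\qquad
\hat f(i,a)=0\ \text{ and }\ \hat r(i,a)\ne0 .
\]
Given such a pair, let $d'$ use $a$ at $i$ and agree with $d$ elsewhere.
Let $\theta=d^{\delta,d'}$ with $0<\delta\le1$. By the first identity in
\eqref{eq:two}, only the pair $(i,a)$ contributes to
$\av{\hat f}{\theta}$ and $\av{\hat r}{\theta}$, and its weight is
$x=\pi^\theta(i)\delta>0$. Thus \eqref{eq:diff} gives
\begin{equation}\label{eq:switch}
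J_{\mu,\sigma}^{d^{\delta,d'}}-J_{\mu,\sigma}^d
=x\hat f(i,a)+\beta x^2\hat r(i,a)^2>0,
\qquad 0<\delta\le1 .
\end{equation}

\begin{theorem}\label{thm:local}
For $d\in\mathcal D$, the following are equivalent.
\begin{itemize}
\item[(a)] No pair is improving for $d$.
\item[(b)] $d$ is a local optimum in the randomized policy space.
\item[(c)] $d$ is a local optimum in the mixed policy space.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a). Each of the finitely many pairs has either $\hat f<0$ or
$\hat f=\hat r=0$. Hence there is $\rho>0$ such that
\begin{equation}\label{eq:sign}
\hat f(i,a)+\beta t\,\hat r(i,a)\le0
\qquad\text{for all $(i,a)$ and all $|t|\le\rho$}.
\end{equation}
Since $d_{i,a}\hat r(i,a)=0$ and $0\le\pi^\theta(i)\le1$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mean}
|J_\mu^\theta-J_\mu^d|
=\Big|\sum_{i,a}\pi^\theta(i)(\theta_{i,a}-d_{i,a})\hat r(i,a)\Big|
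\le\|\theta-d\|\,\|\hat r\| .
\end{equation}
If $\|\theta-d\|\,\|\hat r\|\le\rho$, the last expression in
\eqref{eq:diff} is therefore an average of nonpositive numbers. This
proves (b).

Next, (b) implies (c) because $\|d^{\delta,d'}-d\|\le\delta\sqrt{2S}$.
Finally, (c) implies (a) by \eqref{eq:switch}.
\end{proof}

\noindent\textbf{Remark~1.} Under (a), one may take
\[
\rho=\min\left\{\frac{-\hat f(i,a)}{\beta\,|\hat r(i,a)|}
\;:\;\hat r(i,a)\ne0\right\},\qquad \min\emptyset:=\infty,
\]
in \eqref{eq:sign}. The proof shows that $d$ is at least as good as
every policy whose \emph{mean} is within $\rho$ of $J_\mu^d$, however
far that policy is from $d$.

\section{Optimization Algorithm}\label{sec:algo}
Algorithm~\ref{algo} is the policy iteration of \citet{Xia20} with one
added line, the \emph{tie step}. We call the version without that line
the \emph{original algorithm}. The potential $g_f$ is the vector
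$\bm g_{\mu,\sigma}$ of that paper, up to an additive constant that does
not affect \eqref{eq:greedy}.

\begin{algorithm}[htbp]
\caption{Mean-variance policy iteration with a tie step.}\label{algo}
\begin{algorithmic}[1]
\State take any $d'\in\mathcal D$;
\Repeat
\State set $d:=d'$ and compute $J_\mu^d$ and $g_f$;
\State for every $i\in\mathcal S$, choose
\begin{equation}\label{eq:greedy}
d'(i)\in\argmax_{a\in\mathcal A}\Big\{r(i,a)-\beta[r(i,a)-J_\mu^d]^2
+\sum_jp^a(i,j)g_f(j)\Big\},
\end{equation}
\hspace{\algorithmicindent}with $d'(i)=d(i)$ whenever $d(i)$ is a
maximizer;
\State (\emph{tie step}) if $d'=d$ and some pair has
$\hat f(i,a)=0\ne\hat r(i,a)$, set $d'(i):=a$ for exactly one such pair;
\Until{$d'=d$}
\State \Return $d$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\beta>0$. With or without the tie
step, every change of policy strictly increases $J_{\mu,\sigma}$, and
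the algorithm stops after at most $|\mathcal D|$ iterations. Moreover:
\begin{itemize}
\item[(i)] The output of Algorithm~\ref{algo} is a local optimum in both
the mixed and the randomized policy space.
\item[(ii)] The output $d$ of the original algorithm is a local optimum
in both spaces if $\hat r(i,a)=0$ for every state $i$ and every
maximizer $a$ in \eqref{eq:greedy}. Otherwise it is a local optimum in
neither.
\item[(iii)] There is a finite set $\mathcal B$, depending only on the
transition probabilities and the rewards, such that for
$\beta\notin\mathcal B$ every run of the original algorithm returns a
local optimum in both spaces.
\end{itemize}
\end{theorem}

\begin{proof}
First, we prove termination. By \eqref{eq:adv}, the expression in braces
in \eqref{eq:greedy} equals $\hat f(i,a)$ plus a term independent of
$a$. Also $\hat f(i,d(i))=0$. So \eqref{eq:greedy} changes the action at
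$i$ exactly when $\max_a\hat f(i,a)>0$, and in that case
$\hat f(i,d'(i))>0$. If it changes any action, then
$\av{\hat f}{d'}>0$ because $\pi^{d'}$ is positive, and
$J_{\mu,\sigma}^{d'}>J_{\mu,\sigma}^d$ by \eqref{eq:diff}. A change in
the tie step is a strict improvement by \eqref{eq:switch} with
$\delta=1$. Hence no policy is evaluated twice.

Second, consider the output $d$. In either version $\hat f\le0$, and the
maximizers in \eqref{eq:greedy} are the actions with $\hat f(i,a)=0$.
The improving pairs are thus exactly those with
$\hat f(i,a)=0\ne\hat r(i,a)$, and Algorithm~\ref{algo} stops only when
there are none. Theorem~\ref{thm:local} now gives (i) and (ii).

Third, put $v:=(r-J_\mu^d)^2$. By linearity,
$\hat f=\hat r-\beta\hat v$, where $\hat r$ and $\hat v$ depend on $d$
but not on $\beta$. The relation $\hat f(i,a)=0\ne\hat r(i,a)$ forces
$\hat v(i,a)\ne0$ and $\beta=\hat r(i,a)/\hat v(i,a)$. Let $\mathcal B$
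be the set of these ratios over the finitely many triples $(d,i,a)$ with
$\hat v(i,a)\ne0$. Then (iii) follows from (ii).
\end{proof}

\noindent\textbf{Remark~2.} The action selected in the tie step is also
a maximizer in \eqref{eq:greedy}, so the two algorithms differ only in
how they break ties. The step requires the potential $g_r$, that is, one
more linear system with the same matrix $I-P^d$. It takes the place of
the search in Algorithm~2 of \citet{HuXia25}, which ranges over as many
as $|\mathcal A|^S-1$ combinations of tied actions.

\medskip
\noindent\textbf{Remark~3.} The global convergence statement of
\citet[Remark~4]{Xia20} holds without correction. Suppose that all
policies in $\mathcal D$ have the same mean. Switching $d$ to action $a$
at the single state $i$ gives a policy $d'$ with
$0=\av{\hat r}{d'}=\pi^{d'}(i)\hat r(i,a)$. Hence $\hat r\equiv0$. At
the output of the original algorithm, \eqref{eq:diff} then reads
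$J_{\mu,\sigma}^\theta-J_{\mu,\sigma}^d=\av{\hat f}{\theta}\le0$ for all
$\theta\in\Theta$.

\section{Numerical Examples}\label{sec:ex}
In both examples $\beta=1/2$ and $p^a(i,j)=1/S$ for all $i,j,a$. Every
policy is therefore irreducible and aperiodic. Since the transitions do
not depend on the action, $\hat u(i,a)=u(i,a)-u(i,d(i))$.

\subsection{Tie Step Omitted}\label{sec:counter}
Take one state and three actions with rewards $-1$, $0$ and $2$, and
name each action by its reward. Table~\ref{tab} lists the values of $f$,
which are the quantities compared in \eqref{eq:greedy} when $g_f=0$.

\begin{table}[htbp]
\centering
\caption{Values of $f=r-\frac12(r-J_\mu^d)^2$.}\label{tab}
\smallskip
\begin{tabular}{cccc}
\toprule
Current action & $a=-1$ & $a=0$ & $a=2$\\
\midrule
$-1$ & $-1$ & $-1/2$ & $-5/2$\\
$0$ & $-3/2$ & $0$ & $0$\\
$2$ & $-11/2$ & $-2$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

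Started from action $-1$, the original algorithm moves to action $0$.
There it meets a tie, keeps the current action, and stops with
$J_{\mu,\sigma}=0$. However, using action $2$ with probability $\delta$
gives mean $2\delta$ and variance $4\delta(1-\delta)$, so that
\[
J_{\mu,\sigma}=2\delta-2\delta(1-\delta)=2\delta^2>0,
\qquad 0<\delta\le1 .
\]
The output is a local optimum in neither space. Thus Theorem~4 of
\citet{Xia20} does not hold verbatim, and the exceptional set in
Theorem~\ref{thm:main}(iii) cannot be dropped. The tie step finds
$\hat f=0$ and $\hat r=2$ at action $2$, and moves to this globally
optimal action.

\subsection{Several Ties Switched Together}
Take three states and two actions. At states 1 and 2 the actions earn
$0$ and $2$. At state 3 both earn $-2$. A policy with reward vector
$(0,2,-2)$ has mean $0$ and $J_{\mu,\sigma}=-4/3$. For this policy
$\hat f\equiv0$, and the alternative actions at states 1 and 2 have
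$\hat r=2$ and $\hat r=-2$, respectively.

Either switch alone raises $J_{\mu,\sigma}$ to $-10/9$, in agreement
with \eqref{eq:switch} for $x=1/3$. Making both switches gives
$(2,0,-2)$, which is no better, and repeating the operation restores the
first policy. This is why the tie step changes only one state.

\section{Discussion and Conclusion}\label{sec:concl}
The square term in the mean-variance difference formula helps every
improvement step, but it works against local optimality of the final
policy. Once it is absorbed into the average, as in \eqref{eq:diff}, it
can be compared with the first order term one state-action pair at a
time. It is harmless where $\hat f<0$ and absent where $\hat r=0$. Any
other pair yields a strict improvement. This observation proves the
convergence theorem in both policy spaces, and it identifies the only
situation in which the original algorithm needs to be changed.

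\end{document}
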